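\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathtt{X}}
\newcommand{\U}{\mathbin{\mathtt{U}}}
\newcommand{\F}{\mathtt{F}}
\newcommand{\LTL}[1]{\mathrm{LTL}^{\downarrow}_{#1}(\mathtt{X},\mathtt{U})}
\newcommand{\LTLS}{\mathrm{LTL}^{\downarrow}_{1}[S]}
\newcommand{\ARA}{\mathrm{1ARA}_1}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\Up}{{\Uparrow}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\keep}{\mathtt{keep}}
\newcommand{\store}{\mathtt{store}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\sle}{\trianglelefteq}

\title{LTL with the Freeze Quantifier\\ and Comparisons of Next Occurrences}
\author{Claude}
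\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over finite data words, future-time LTL with the freeze quantifier is decidable with one register and undecidable with two. We extend the one-register logic, and one-way alternating one-register automata, by a test that looks ahead to the next marked occurrences of the stored datum and of the current datum. The test reports their order and the product, in a finite semigroup $S$, of the weights of the letters from the first to the second. The data still carry no relation but equality. Even for trivial $S$ the extension is strict, and it expresses first-in first-out and last-in first-out disciplines. We determine the complexity of satisfiability and nonemptiness for every $S$. If $S$ is a chain of $k$ simple semigroups, both problems are decidable and $\FF_{\Omega_{2k}}$-complete over finite data words, where $\Omega_{2k}$ is a tower of $2k$ omegas, and $\Pi^0_1$-complete over infinite data words. For every other $S$, they are $\Sigma^0_1$-complete and $\Sigma^1_1$-complete, respectively.
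\end{abstract}

\section{Introduction}

\subsubsection*{Context}

Each position of a data word carries a letter from a finite alphabet and a datum from an infinite set. In LTL with the freeze quantifier, $\dn$ saves the current datum in a register, and $\up$ asks whether the saved datum equals the current one. Demri and Lazi\'c \cite{DL09} proved that satisfiability for the future-time logic with one register, $\LTL{1}$, is decidable but not primitive recursive over finite data words, and $\Pi^0_1$-complete over infinite ones. They proved the same for nonemptiness of one-way alternating automata with one register ($\ARA$), and showed that a second register leads to $\Sigma^0_1$- and $\Sigma^1_1$-completeness. The decidable problems were later found to be Ackermann-complete \cite{FFSS11}, and two registers were found to cause undecidability even without $\X$ \cite{FS09}.

Decidability over finite words has since been extended in two ways. One is to add restricted quantification over data \cite{Fig12}. The other is to give the data more structure. They may be linearly ordered \cite{FHL10}, or be tuples of hierarchically ordered attributes \cite{DT16}. In the latter case the logic is $\FF_{\varepsilon_0}$-complete, and $\FF_{\Omega_k}$-complete for hierarchies of depth $k$ \cite{BS26}.

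Those extensions do not address a basic reason for wanting a second register, which is to relate the futures of two different data. For example, one register cannot say that requests are granted in the order in which they were made. The obstacle is that the undecidability proof of \cite[Theorem~5.4]{DL09} uses its two registers in much the same way: it waits for one datum, and then checks where the other occurs.

\subsubsection*{Contribution}

We separate the harmless comparisons of this kind from the harmful ones. Fix a finite semigroup $S$, give each letter a weight in $S$, and declare some letters (possibly all) to be marked. We add to $\LTL{1}$ and to $\ARA$ a test that locates the next marked occurrences of the stored datum and of the current datum. It returns their order and the weight of the factor from the earlier to the later. Each sentence or automaton has one weighting and one set of marked letters. Otherwise the test may be used freely, under negations and temporal operators. We write $\LTLS$ and $\ARA[S]$ for the results. Any finite family of regular conditions on the factor is captured by some $S$.

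\begin{theorem}\label{th:main}
Let $S$ be a finite semigroup. The following hold both for satisfiability of $\LTLS$ and for nonemptiness of $\ARA[S]$.
\begin{itemize}
\item[(a)] If $S$ is a chain of $k$ simple semigroups, the problem is $\FF_{\Omega_{2k}}$-complete over finite data words and $\Pi^0_1$-complete over infinite data words.
\item[(b)] If $S$ is not a chain of simple semigroups, the problem is $\Sigma^0_1$-complete over finite data words and $\Sigma^1_1$-complete over infinite data words.
\end{itemize}
When $S$ is part of the input and ranges over chains of simple semigroups, the problems over finite data words are $\FF_{\varepsilon_0}$-complete.
\end{theorem}

Thus the decidability and $\Pi^0_1$-membership of \cite[Theorem~4.4]{DL09} hold for strictly more expressive logics and automata over the same data words. For aperiodic $S$, the logic is expressively a fragment of $\LTL{2}$. Over finite words, the one-register logics for ordered data, for nested equivalence relations and for their lexicographic combination all reduce to case (a).

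The closest classification that we know is by Guha, Manuel and Rishal \cite{GMR26}. They extend two-variable logic on data words by regular predicates recognised by a monoid, and obtain decidability exactly for linear bands. Their predicates concern factors between two occurrences of the \emph{same} datum, which $\ARA$ can already inspect. Ours concern occurrences of \emph{different} data.

Our proofs use several known ideas. The upper bounds combine a downward simulation with a well-quasi-order, as is usual for one-register automata \cite{DL09,Fig12}. The additional ingredient is that configurations predict the order and the gaps in which stored data will return. Kunc \cite{Kunc05} identified chains of simple semigroups as the finite semigroups for which product-preserving embeddings of words are well-quasi-orders, and Lemma~\ref{l:nest} is a quantitative variant of one direction of his result. The decidable lower bounds use weak computation of a fast-growing function and of its inverse \cite{Sch10}, and a variant of the priority embedding of \cite{HSS14}. To match the upper bounds at every height, we iterate the cumulative ordinal codes of \cite{CS08,HSS12}, and prove robustness for a computation on the codes themselves.

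\subsubsection*{Organisation}

Section~\ref{s:prelim} contains the definitions and the quoted results. Section~\ref{s:expr} compares the new logic with earlier ones. Sections~\ref{s:upper} and~\ref{s:lower} prove the upper and lower bounds of Theorem~\ref{th:main}, and Section~\ref{s:concl} tabulates them.

\section{Preliminaries}\label{s:prelim}

\subsection{Semigroups}

Throughout, $S$ is a nonempty finite semigroup, and $S^1$ is $S$ with a \emph{new} identity $1$ adjoined. We write $s\le_{\mathcal J}t$ iff $s\in S^1tS^1$, and $\mathcal J$ for the associated equivalence. Finite semigroups are \emph{stable} \cite{Pin86}: for $s\in S$ and $p\in S^1$, if $ps\mathrel{\mathcal J}s$ then $s\in S^1ps$, and if $sp\mathrel{\mathcal J}s$ then $s\in spS^1$.

We call $S$ a \emph{chain of simple semigroups}, or just a \emph{chain}, iff
\[
st\mathrel{\mathcal J}s\quad\text{or}\quad st\mathrel{\mathcal J}t\qquad\text{for all }s,t\in S.
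\]
Since $st\le_{\mathcal J}s,t$, the $\mathcal J$-classes of a chain are linearly ordered, say $J_1>\dots>J_k$. They are its $k$ simple components, and we call $k$ the \emph{height}. Putting $\lev(s)=j$ for $s\in J_j$, we have
\[
\lev(st)=\max(\lev(s),\lev(t)).
\]

\begin{example}\label{ex:sg}
Every group is a chain of height $1$. The semigroup $S_k=\{e_1,\dots,e_k\}$ with $e_ie_j=e_{\max(i,j)}$ is a chain of height $k$, and so is its product with any group. Neither $S_2\times S_2$ nor the two-element semigroup $\{s,s^2\}$ with $s^3=s^2$ is a chain.
\end{example}

\subsection{Data Words}

Every alphabet $\Sigma$ is finite and comes with a \emph{weighting} $h:\Sigma\to S$ and a set $M\subseteq\Sigma$ of \emph{marked} letters. These are part of the input to the decision problems. A \emph{data word} is a nonempty finite or infinite sequence $\sigma=(a_0,d_0)(a_1,d_1)\cdots$, where $a_i\in\Sigma$ and the $d_i$ belong to a countably infinite set $\mathbb D$.

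Let $h[j,j')=h(a_j)\cdots h(a_{j'-1})$, which is $1$ iff $j=j'$. Let $\nu_i(d)$ be the least $j\ge i$ with $d_j=d$ and $a_j\in M$, or $\infty$ if there is none. For a datum $d$ and a position $i$, put $j=\nu_{i+1}(d)$ and $j'=\nu_{i+1}(d_i)$. The \emph{outcome} of testing $d$ at $i$ is
\[
\tau_i(d)=\begin{cases}
{=}&\text{if }d=d_i,\\
({<},h[j,j'))&\text{if }j<j'<\infty,\\
({>},h[j',j))&\text{if }j'<j<\infty,\\
{?}&\text{otherwise.}
\end{cases}
\]

\subsection{LTL with Comparisons of Next Occurrences}

The formulae of $\LTLS$ are as follows, where $a\in\Sigma$ and $s\in S$:
\[
\phi::=a\mid\top\mid\neg\phi\mid\phi\wedge\phi\mid\X\phi\mid\phi\U\phi\mid\dn\phi\mid\up\mid\up^<_s\mid\up^>_s .
\]
They are evaluated at a position $i$ with a datum $d$ in the register. The quantifier $\dn$ replaces $d$ by $d_i$. The atoms $\up$, $\up^<_s$ and $\up^>_s$ hold iff $\tau_i(d)$ is $=$, $(<,s)$ and $(>,s)$, respectively. The other operators are as usual: $\X$ requires a next position, $\U$ is non-strict, and $\F\phi$ abbreviates $\top\U\phi$. In a \emph{sentence}, every test of the register is in the scope of some $\dn$. Sentences are evaluated at position $0$. Omitting the last two atoms gives $\LTL{1}$.

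For satisfiability, any regular condition on the letters of a finite word can be imposed, by annotating the letters with states of a finite automaton. We do so without further comment.

\begin{example}\label{ex:fifo}
Let $\mathit{grant}$ be the only marked letter, and let $\up^>$ abbreviate $\bigvee_s\up^>_s$. The sentence
\[
\neg\F\Big(\mathit{req}\wedge\dn\X\big(\neg(\mathit{grant}\wedge\up)\U(\mathit{req}\wedge\up^>)\big)\Big)
\]
says that the requests which are granted are granted first-in first-out. Replacing $>$ by $<$ gives last-in first-out. Now let $S=S_2$, and let $\mathit{fence}$ be the only letter of weight $e_2$. With $\up^>_{e_2}$ in place of $\up^>$, the sentence lets one request overtake another provided no fence separates their grants.
\end{example}

\subsection{Register Automata}

An automaton $\A$ in $\ARA[S]$ has a finite set $Q$ of locations, an initial location $q_I$, sets $F,B\subseteq Q$, and a transition function $\delta$. The latter maps a location, a letter and an outcome to a positive Boolean formula over $Q\times\{\keep,\store\}$.

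A \emph{run} on $\sigma$ consists of finite sets $T_0,T_1,\ldots\subseteq Q\times\mathbb D$ of \emph{threads}, where $T_0=\{(q_I,d)\}$ for an arbitrary $d$. For each position $i$ and each $(q,x)\in T_i$, the run selects a set $Y$ that satisfies $\delta(q,a_i,\tau_i(x))$. The \emph{children} of the thread are $(q',x)$ for $(q',\keep)\in Y$ and $(q',d_i)$ for $(q',\store)\in Y$, and they must belong to $T_{i+1}$. On a finite word, the run is accepting iff all locations in $T_{|\sigma|}$ are in $F$. On an infinite word, it is accepting iff every infinite path of children visits $B$ infinitely often.

An automaton is \emph{plain} iff $\delta$ does not distinguish between the outcomes other than $=$. The automata of the class $\ARA$ of \cite{DL09} become plain automata in this sense once the moves that stay at a position are unfolded. An undefined register is recorded in the location, and weak acceptance is a special case of B\"uchi acceptance.

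\subsection{Ordinals and Complexity Classes}

Let $\Omega_1=\omega$ and $\Omega_{j+1}=\omega^{\Omega_j}$. For $\alpha<\varepsilon_0$, let $N\alpha$ be the largest coefficient at any depth of its Cantor normal form. Fundamental sequences are defined on normal forms by
\[
(\gamma+\omega^{\beta+1})[n]=\gamma+\omega^\beta\cdot(n+1),\qquad
(\gamma+\omega^{\lambda})[n]=\gamma+\omega^{\lambda[n]},
\]
where $\lambda$ is a limit. Let $f$ be strictly increasing with $f(n)>n$. Its Hardy iterates are the monotone functions given by $f^0(n)=n$, $f^{\alpha+1}(n)=f^\alpha(f(n))$ and $f^\lambda(n)=f^{\lambda[n]}(n)$. We write $H$ for the successor function.

\begin{theorem}[{\cite[Section~3.2 and Theorem~3.3]{Sch14}}]\label{th:len}
\leavevmode
\begin{itemize}
\item[(a)] Suppose $n\ge N\alpha$. Let $L$ be the greatest length of a sequence $\beta_0>\beta_1>\cdots$ of ordinals below $\alpha$ with $N\beta_i\le f^i(n)$ for all $i$. Then $f^L(n)=f^\alpha(n)$. In particular $L\le f^\alpha(n)$, and $n+L=H^\alpha(n)$ when $f=H$.
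\item[(b)] If $\lambda$ is a limit, $\beta<\lambda$ and $N\beta\le n$, then $\beta<\lambda[n]$.
\end{itemize}
\end{theorem}

Put $F_\alpha=H^{\omega^\alpha}$ for $\alpha<\varepsilon_0$, and $F_{\varepsilon_0}(n)=F_{\Omega_{n+1}}(n)$. For $\omega\le\alpha\le\varepsilon_0$, the class $\FF_\alpha$ of \cite{Sch16} consists of the problems decidable in time $F_\alpha(p(n))$ for some $p$ in $\mathcal F_{<\alpha}$, the extended Grzegorczyk hierarchy below level $\alpha$. Completeness refers to reductions in $\mathcal F_{<\alpha}$, which include all primitive recursive ones. The class does not change if $H$ is replaced by a primitive recursive $f$, or if the time bound is composed with an elementary function \cite[Section~4]{Sch16}. It follows that every problem in $\FF_\alpha$ is decided by a deterministic counter machine whose counters always sum to at most $F_\alpha(p(n))$, for some such $p$.

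\section{Next Occurrences versus Registers and Richer Data}\label{s:expr}

We first place the new logic with respect to the logics with one and two registers.

\begin{theorem}\label{th:expr}
\leavevmode
\begin{itemize}
\item[(a)] Over finite data words, the sentence displayed in Example~\ref{ex:fifo} is equivalent to no plain automaton, and hence to no sentence of $\LTL{1}$.
\item[(b)] If $S$ is aperiodic, every sentence of $\LTLS$ is equivalent to a sentence of $\LTL{2}$.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), suppose a plain automaton accepts
\[
(\mathit{req},d_1)\cdots(\mathit{req},d_n)(\mathit{grant},d_1)\cdots(\mathit{grant},d_n),
\]
where the $d_i$ are distinct and $n>2^{|Q|}$. In an accepting run, two of these data occur with the same set of locations in $T_n$. Exchange them in the second half of the word and of the run. The result is an accepting run on a word that violates the sentence.

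For (b), the language of nonempty finite words of weight $s$ is defined by an LTL formula \cite{DG08}. Let $\Up_r$ abbreviate $\up_r\wedge\bigvee_{a\in M}a$, and obtain $\chi_s$ from that formula by conjoining $\neg\Up_2$ to every argument of a temporal operator. Then $\up^<_s$ is equivalent to
\[
\neg\up_1\wedge\dn_2\X\big((\neg\Up_1\wedge\neg\Up_2)\U(\Up_1\wedge\F\Up_2\wedge\chi_s)\big),
\]
and $\up^>_s$ is treated symmetrically.
\end{proof}

Now let the data be elements of $\mathbb Q^k$. Let a comparison of two distinct data reveal the first coordinate in which they differ, and which datum is smaller there. For $k=1$ these are ordered data, and ignoring the order leaves $k$ nested equivalence relations.

\begin{theorem}
Over finite words, satisfiability of future-time one-register LTL with these comparisons reduces in polynomial time to satisfiability of $\mathrm{LTL}^\downarrow_1[S_k]$.
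\end{theorem}

\begin{proof}
Add marked letters $b_1,\dots,b_k$ with $h(b_j)=e_{k+1-j}$, and leave the old letters unmarked. Require a nonempty unmarked part, followed by a marked part that contains all data of the former. Relativise the given sentence to the unmarked part. Replace `the stored datum is smaller, with first difference in coordinate $j$' by $\up^<_{h(b_j)}$, and likewise for `larger'.

Given a model of the old sentence, append its data in lexicographic order, using $b_j$ when the first difference with the next datum is in coordinate $j$. The first difference between two listed data is the least of those between the consecutive data from one to the other, so we obtain a model of the new sentence. Conversely, the positions of any marked part can be given lexicographically increasing tuples whose consecutive first differences are as the letters prescribe. Replace each datum in the unmarked part by the tuple of its first marked occurrence.
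\end{proof}

\section{Upper Complexity Bounds}\label{s:upper}

It suffices to prove the upper bounds for automata, and the lower bounds for the logic.

\begin{theorem}\label{th:trans}
From a sentence of $\LTLS$, an automaton in $\ARA[S]$ with the same finite and infinite data words is computable in exponential time.
\end{theorem}

\begin{proof}
The standard translation (cf.\ \cite[Theorem~4.1]{DL09}) applies, because the new atoms are determined by the outcome. Put the sentence $\phi$ in negation normal form, writing $\overline\X$ for the dual of $\X$. The locations are $\X\psi$ and $\overline\X\psi$ for subformulae $\psi$, and $q_I=\X\phi$. On a letter $a$ and an outcome $\tau$, both locations have the transition formula $e(\psi,\tau,\keep)$. Here $e$ evaluates literals by means of $a$ and $\tau$, commutes with $\wedge$ and $\vee$, unfolds $\U$ and its dual once, and satisfies
\[
e(\dn\psi,\tau,\mu)=e(\psi,{=},\store),\qquad
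e(\X\psi,\tau,\mu)=(\X\psi,\mu),\qquad
e(\overline\X\psi,\tau,\mu)=(\overline\X\psi,\mu).
\]
The set $F$ consists of all $\overline\X\psi$, and $B$ of all locations not of the form $\X(\psi\U\psi')$.
\end{proof}

\subsubsection*{Predicting next occurrences}

Fix an automaton $\A$. A \emph{configuration} $C=(V,\ell,<,g,P,O)$ consists of:
\begin{itemize}
\item a finite set $V\subseteq\mathbb D$ and a map $\ell:V\to S^1\cup\{\infty\}$, where $x$ is called \emph{expected} iff $\ell(x)\ne\infty$;
\item a linear order $<$ on the expected data, and \emph{gaps} $g(x,y)\in S$ for $x<y$, such that
\[
\ell(y)=\ell(x)g(x,y)\ \text{ for }x<y,\qquad g(x,z)=g(x,y)g(y,z)\ \text{ for }x<y<z;
\]
\item sets $P(x)\subseteq Q$ and $O(x)\subseteq P(x)\cup\{\star\}$ for $x\in V$.
\end{itemize}
The value $\ell(x)$ predicts the weight of the factor up to the next marked occurrence of $x$, while $<$ and $g$ predict the order of those occurrences and the weights between them. The sets $P(x)$ record the threads. The sets $O(x)$ record outstanding obligations as in the breakpoint construction \cite{MH84}, with $\star$ standing for the obligation to occur.

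There is a \emph{step} $C\to C'$ on $(a,d)$ iff $V'=V\cup\{d\}$ and the following hold.
\begin{itemize}
\item[(S1)] For $x\in V$, we have $\ell(x)=1$ iff $x=d$ and $a\in M$.
\item[(S2)] For $x\in V$ with $\ell(x)\ne1$, we have $\ell(x)=h(a)\ell'(x)$, where $h(a)\infty=\infty$, and $\star\in O(x)$ implies $\star\in O'(x)$. On $\{x\in V:\ell(x)\in S\}$, the order and gaps of $C'$ are those of $C$.
\item[(S3)] For $x\in V$ and $q\in P(x)$, some set satisfies $\delta(q,a,\tau)$ and is such that each resulting child $(q',x')$ has $q'\in P'(x')$, and also $q'\in O'(x')$ if $q\in O(x)$ and $q'\notin B$. Here $\tau$ is the outcome that $C'$ predicts: $=$ if $x=d$, $(<,g'(x,d))$ if $x<'d$, $(>,g'(d,x))$ if $d<'x$, and $?$ otherwise.
\end{itemize}

A configuration is \emph{initial} iff $V=\{x\}$, $P(x)=\{q_I\}$ and $O(x)=\emptyset$ for some $x$. It is \emph{final} iff no datum is expected and $P(x)\subseteq F$ for all $x$. It is \emph{clear} iff all $O(x)$ are empty. Let $C^\sharp$ be $C$ with each $O(x)$ reset to $P(x)$, together with $\star$ if $x$ is expected. A \emph{phase} from $C$ to $D$ is a nonempty sequence of steps from $C^\sharp$ to a clear $D$.

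\begin{lemma}\label{l:paths}
For every $S$, the automaton $\A$ accepts some finite data word iff a nonempty sequence of steps leads from an initial configuration to a final one. It accepts some infinite data word iff an infinite sequence of consecutive phases starts from an initial configuration.
\end{lemma}

\begin{proof}
Take an accepting run, and discard the threads that do not descend from the initial one. Let $V_i$ consist of the initial register value and $d_0,\dots,d_{i-1}$. Let $\ell_i$, $<_i$ and $g_i$ be the true values given by $\nu_i$, and read $P_i$ off $T_i$. On a finite word, taking all $O_i(x)$ empty gives the required steps. On an infinite word, after each reset, put into $O$ only what (S2) and (S3) force. Each $\star$ disappears at the next marked occurrence of its datum. By K\"onig's Lemma, the paths from the threads at the reset whose later locations avoid $B$ have bounded length. Hence a clear configuration is reached, and we reset again.

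Conversely, take a sequence as in the statement, and let $\sigma$ be the word that it reads. We show that all predictions are true. If $\ell_i(x)=\infty$, this persists by (S2), so $\nu_i(x)=\infty$ by (S1). Otherwise $x$ stays expected until the first $j\ge i$ with $\ell_j(x)=1$. Such a $j$ exists: in the finite case, because nothing is expected at the end; in the infinite case, because $x$ would otherwise acquire $\star$ and keep it for ever. By (S1) and (S2), $j=\nu_i(x)$ and $\ell_i(x)=h[i,j)$.

Suppose $x<_iy$, and let $j=\min(\nu_i(x),\nu_i(y))$. By (S2), $x<_jy$ and $g_j(x,y)=g_i(x,y)$. Since $\ell_j(y)=\ell_j(x)g_j(x,y)\ne1$, we have $\ell_j(x)=1$. Therefore $j=\nu_i(x)<\nu_i(y)$, and $g_i(x,y)=\ell_j(y)=h[\nu_i(x),\nu_i(y))$.

So the outcomes in (S3) are the true ones, and the $P_i$ form a run on $\sigma$. In the finite case it accepts because the last configuration is final. In the infinite case, a path that traverses a phase visits $B$ during it, since otherwise the phase would not end in a clear configuration.
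\end{proof}

Write $C\sqsubseteq D$ iff $C$ is, up to renaming of data, the restriction of $D$ to a subset of its data.

\begin{lemma}\label{l:sim}
Suppose $C\sqsubseteq D$. Then $C^\sharp\sqsubseteq D^\sharp$, and if $D$ is final or clear then so is $C$. If $D\to D'$, then $C\to C'$ for some $C'\sqsubseteq D'$.
\end{lemma}

\begin{proof}
The first assertions are immediate. For the last, we may assume that $C$ is the restriction of $D$ to a set $W$. If the step reads $(a,d)$, let $C'$ be the restriction of $D'$ to $W\cup\{d\}$. Each instance of (S1)--(S3) for $C$ and $C'$ is an instance for $D$ and $D'$.
\end{proof}

\subsubsection*{Bad sequences of configurations}

For a quasi-order $W$, let $W^*$ be the set of finite sequences over $W$ under Higman's embedding. For a finite set $\Gamma$ ordered by equality, let $\Gamma^{*k}$ be the result of applying this operation $k$ times. The \emph{width} of an element is the greatest length of a sequence that occurs in it at any depth. A sequence $x_0,x_1,\ldots$ is \emph{bad} iff there are no $i<j$ with $x_i\le x_j$.

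\begin{lemma}\label{l:nest}
Let $S$ be a chain of height $k$. There are a set $\Gamma$, of size elementary in $|Q|$ and $|S|$, and a map $E$ from configurations to $\Gamma^{*k}$, such that $E(C)$ has width at most $|V|$ and $E(C)\le E(D)$ implies $C\sqsubseteq D$.
\end{lemma}

\begin{proof}
For $0\le j\le k$, a \emph{$j$-block} is a maximal interval of expected data within which all gaps have level at most $j$. As the level of a product is the maximum of the levels, the $j$-blocks partition the expected data. The $0$-blocks are singletons, and there is at most one $k$-block. Moreover, $\lev(g(x,y))=j$ iff $x$ and $y$ share a $j$-block but not a $(j-1)$-block.

Let $\lambda_j(x)$ be the gap from the first element of the $j$-block of $x$ to $x$, and let $\rho_j(x)$ be the gap from $x$ to the last element, where the gap from an element to itself is $1$. The \emph{colour} of $x$ consists of $\ell(x)$, $P(x)$, $O(x)$ and, if $x$ is expected, all $\lambda_j(x)$ and $\rho_j(x)$. Let $\Gamma$ be the set of colours. Encode a $0$-block by its colour, and a $j$-block by the sequence of the encodings of its $(j-1)$-blocks. Let $E(C)$ list the encodings of all $(k-1)$-blocks in order, followed by the remaining data, each treated as a singleton $(k-1)$-block.

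An embedding of $E(C)$ in $E(D)$ yields an injection $\iota$ of data that preserves colours, the order of expected data and the levels of gaps. It remains to show that it preserves the gaps themselves. Let $u$ be the gap between $x<y$ in $C$, let $v$ be the gap between $\iota(x)$ and $\iota(y)$ in $D$, and let $j$ be their level. Put $p=\lambda_j(x)$ and $q=\rho_j(y)$. Since colours are preserved,
\[
pu=\lambda_j(y)=pv,\qquad uq=\rho_j(x)=vq.
\]
Both $pu$ and $vq$ have level $j$. By stability, $u=p'pu$ and $v=vqq'$ for some $p',q'\in S^1$. Hence
\[
v=vqq'=uqq'=p'puqq'=p'pv=p'pu=u.\qedhere
\]
\end{proof}

The next lemma applies the method of residuals of \cite{SS11} (see also \cite{HSS12,HSS14}). We include a proof because we need the exact ordinal, with a control function that is independent of $k$.

\begin{lemma}\label{l:bad}
There is an elementary $f$ such that, for all $\Gamma$, $k$ and $n$, every bad sequence $x_0,x_1,\ldots$ over $\Gamma^{*k}$ in which $x_i$ has width at most $n+i$ has length at most $f^{\Omega_{2k+1}}(n+|\Gamma|+2k)$.
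\end{lemma}

\begin{proof}
For $\alpha<\varepsilon_0$, write $\alpha=\sum_i\omega^{\beta_i}$ and $\beta_i=\sum_j\omega^{\gamma_{ij}}$ with nonincreasing exponents. Define $W_\alpha$ recursively as the disjoint union over $i$ of the products $\prod_jW_{\gamma_{ij}}^*$. Put $\|\alpha\|=\sum_i(1+\|\beta_i\|)$, so that $N\alpha\le\|\alpha\|$. For finite $m$, the order $W_m$ is an antichain of size $m$. Up to isomorphisms that preserve widths,
\[
W_\alpha+W_\beta=W_{\alpha\oplus\beta},\qquad W_\alpha\times W_\beta=W_{\alpha\otimes\beta},\qquad W_\alpha^*=W_{\omega^{\omega^\alpha}},
\]
where $\oplus$ and $\otimes$ are the natural sum and product. Thus $\Gamma^{*k}=W_{\alpha_0}$ for some $\alpha_0<\Omega_{2k+1}$ with $\|\alpha_0\|=|\Gamma|+2k$.

Let $W/x=\{y\in W:x\not\le y\}$. A \emph{reflection} is a map $r$ that does not increase widths and such that $r(y)\le r(y')$ implies $y\le y'$. We claim that, for $x\in W_\alpha$ of width at most $n$, there is a reflection of $W_\alpha/x$ into some $W_{\alpha'}$, where $\alpha'<\alpha$ and $\|\alpha'\|$ is bounded by an elementary function of $\|\alpha\|$ and $n$. We use induction on $\alpha$.

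Consider first a factor $W_\gamma^*$ and an element $z=z_1\cdots z_l$ of it. By induction, $W_\gamma/z_t$ reflects into some $W_{\gamma_t}$ with $\gamma_t<\gamma$. Matching $z$ greedily, every $y\in W_\gamma^*/z$ factorises as $y_1b_1\cdots b_{i-1}y_i$ with $1\le i\le l$, $y_t\in(W_\gamma/z_t)^*$ and $b_t\in W_\gamma$. This reflects $W_\gamma^*/z$ into
\[
\sum_{i=1}^{l}\Big((W_\gamma)^{i-1}\times\prod_{t=1}^iW_{\gamma_t}^*\Big).
\]
The index of this order is below $\omega^{\omega^\gamma}$, because that ordinal is closed under $\oplus$ and $\otimes$.

Next, if $x$ lies in the summand $\prod_jW^*_{\gamma_{ij}}$, then every $y\not\ge x$ in that summand fails to dominate $x$ in some coordinate. So the residual of the summand reflects into a finite sum of products, in each of which one factor has been replaced as above. Its index is below $\omega^{\beta_i}$, which is closed under $\oplus$. Keeping the other summands gives $\alpha'<\alpha$.

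For the size, note that $\|\alpha\oplus\beta\|=\|\alpha\|+\|\beta\|$ and $\|\alpha\otimes\beta\|\le\|\alpha\|\,\|\beta\|$. Each level of the induction therefore turns a bound $b$ into at most $(b+\|\alpha\|+n+2)^{O(n+1)}$, and there are at most $\|\alpha\|$ levels. This proves the claim.

Apply the claim to $x_0$, reflect the rest of the sequence, which remains bad, and repeat. A bad sequence of length $L$ thus yields $\alpha_0>\dots>\alpha_L$ with $\|\alpha_i\|\le f^i(n+\|\alpha_0\|)$ for a fixed elementary $f$. Theorem~\ref{th:len}(a) concludes the proof.
\end{proof}

\begin{theorem}\label{th:upper}
For every $S$, nonemptiness of $\ARA[S]$ is in $\Sigma^0_1$ over finite data words and in $\Sigma^1_1$ over infinite ones. If $S$ is a chain of height $k$, these bounds improve to $\FF_{\Omega_{2k}}$ and $\Pi^0_1$. If the chain is part of the input, the problem over finite data words is in $\FF_{\varepsilon_0}$.
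\end{theorem}

\begin{proof}
The step relation is decidable, so Lemma~\ref{l:paths} gives the bounds for arbitrary $S$. Let $S$ be a chain of height $k$.

Take a shortest nonempty sequence $C_0\to\dots\to C_m$ from an initial configuration to a final one. If $C_i\sqsubseteq C_j$ with $1\le i<j$, then by Lemma~\ref{l:sim} the steps after $C_j$ can be replayed from $C_i$, which gives a shorter sequence. So $C_1,\dots,C_m$ is bad. As $|V_i|\le i+1$, Lemmas~\ref{l:nest} and~\ref{l:bad} give $m\le f^{\omega^{\Omega_{2k}}}(n)$, where $n$ is elementary in the input. All sequences of at most that length can be searched, up to renaming, with elementary overhead. This is an $\FF_{\Omega_{2k}}$ procedure. Since $f$ does not depend on $k$, it is an $\FF_{\varepsilon_0}$ procedure when $S$ varies.

For infinite words, call $C$ \emph{live} iff an infinite sequence of consecutive phases starts from it. By Lemma~\ref{l:sim}, liveness is inherited downwards. Call a phase $C^\sharp\to C_1\to\dots\to C_m$ \emph{reduced} iff $C_1,\dots,C_m$ is bad. By the same replaying argument, a shortest phase from a live $C$ to a live configuration is reduced. Hence $\A$ accepts an infinite word iff an infinite sequence of consecutive reduced phases starts from an initial configuration. By Lemmas~\ref{l:nest} and~\ref{l:bad}, the reduced phases from a given configuration are finitely many up to renaming, and can be computed. By K\"onig's Lemma, the condition is equivalent to the existence, for each $n$, of $n$ consecutive reduced phases from an initial configuration. That is a $\Pi^0_1$ statement.
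\end{proof}

\section{Lower Complexity Bounds}\label{s:lower}

The $\Pi^0_1$-hardness in Theorem~\ref{th:main}(a) is inherited from $\LTL{1}$ \cite[Theorem~5.2]{DL09}. In the reductions for the other bounds, all letters are marked. We write $i^+$ for the next position after $i$ that has the same datum.

\subsubsection*{Semigroups that are not chains}

\begin{theorem}\label{th:undec}
If $S$ is not a chain, satisfiability of $\LTLS$ is $\Sigma^0_1$-hard over finite data words and $\Sigma^1_1$-hard over infinite data words.
\end{theorem}

\begin{proof}
There are $s,t\in S$ with $s,t\notin S^1stS^1$. We reduce from the existence of a finite accepting run, respectively a B\"uchi accepting run, of a nondeterministic machine with two error-free counters. These problems are $\Sigma^0_1$-hard and $\Sigma^1_1$-hard (see \cite[Theorem~2.9]{DL09}).

The word is divided into finite \emph{rows} of even length. Each letter records the parity of its position and whether it starts a row. Even positions have weight $s$ and odd ones have weight $t$. For each position $i$ outside the last row (if any), we require:
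\begin{itemize}
\item[(1)] $i^+$ exists and has the parity of $i$; it starts a row iff $i$ does, and in that case it starts the next row;
\item[(2)] if $i+1$ is in the same row, then $\dn\X(\up^<_s\vee\up^<_t)$ holds at $i$.
\end{itemize}
In the situation of (2), the difference $(i+1)^+-i^+$ is positive and odd. If it were at least $3$, then $h[i^+,(i+1)^+)$ would lie in $S^1stS^1$, contrary to (2). So it is $1$. By induction, $i\mapsto i^+$ maps the $r$th position of each row to the $r$th position of the next row.

Each row is further labelled by a transition of the machine, each position has one bit for each counter, and exactly one position in each row is \emph{active}. We require:
\begin{itemize}
\item[(3)] the transitions form a path from the initial location that meets the acceptance condition, and all bits in the first row are $0$;
\item[(4)] if a row increments (decrements) counter $c$, then bit $c$ of its active position is $0$ (respectively $1$), and if it tests $c$ for zero, then bit $c$ is $0$ throughout the row;
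\item[(5)] outside the last row, $i^+$ has the same bits as $i$, except that bit $c$ is flipped when $i$ is active and its row increments or decrements $c$;
\item[(6)] if $i$ ends a row other than the last, all bits after $i^+$ in the row of $i^+$ are $0$.
\end{itemize}
All conditions except (2) are expressible in $\LTL{1}$, since $\dn\X(\neg\up\U(\up\wedge\psi))$ asserts $\psi$ at $i^+$. By induction, the number of positions in a row whose bit $c$ is $1$ is the value of $c$ before the transition of that row. So every model describes an accepting run. Conversely, an accepting run yields a model in which row $j=0,1,\ldots$ has $2j+2$ positions and the $r$th position of every row has datum $r$.
\end{proof}

\subsubsection*{Word machines}

From now on, $S$ is a chain of height $k$. Let $\Pi$ be a finite set of symbols with \emph{priorities} $\pr:\Pi\to\{1,\dots,k\}$. Write $c_1\cdots c_l\preceq y$ iff
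\[
y=z_1c_1\cdots z_lc_lz_{l+1},
\]
where all symbols of $z_i$ have priority at most $\pr(c_i)$ for $i\le l$, and all symbols of $z_{l+1}$ have priority $1$. Apart from $z_{l+1}$, this is the priority embedding of \cite{HSS14}. It is reflexive and transitive, and $x\preceq y$ and $x'\preceq y'$ imply $xx'\preceq yy'$.

A \emph{word machine} has finitely many variables over $\Pi^*$, and a finite control graph with an initial and a final location. Each edge carries an \emph{instruction}. This consists of regular languages $L_1,\dots,L_p$ and, for each variable $v$, possibly empty intervals $I_v,I'_v$ of $\{1,\dots,p\}$. An \emph{application} of it is a choice of words $z_i\in L_i$. The input and the output of the application at $v$ are the concatenations of the $z_i$ over $I_v$ and over $I'_v$, respectively.

Instructions can assign constants, copy, concatenate, test membership in a regular language, and extract several factors of a word at once. The \emph{reverse} of a machine is obtained by reversing the edges, exchanging the initial and final locations, and exchanging each $I_v$ with $I'_v$.

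A \emph{run} is a sequence of applications along a path from the initial location to the final one. It is \emph{exact} iff, at every variable, each input after the first equals the preceding output. It is \emph{lossy} or \emph{gainy} iff each such input is, respectively, $\preceq$ or $\succeq$ the preceding output. A lossy run of the reverse machine, read backwards, is a gainy run of the machine.

\begin{lemma}\label{l:mach}
From $S$ and a word machine, one can compute in elementary time a sentence of $\LTLS$ that has a finite model iff the machine has a lossy run.
\end{lemma}

\begin{proof}
Fix $s_j\in J_j$ for each $j$. We describe an application by a \emph{round}, which begins with a letter that names the edge. For each symbol $c$ of $z_1\cdots z_p$ in turn, the round has a \emph{cell}. The cell starts with a letter of weight $s_{\pr(c)}$. It continues with a letter $(\mathtt{in},v,c)$ for each $v$ whose input contains this occurrence of $c$, and a letter $(\mathtt{out},v,c)$ for each $v$ whose output contains it. The cells of the input at $v$ are consecutive, and we enclose them between letters $(\mathtt{in},v,\triangleright)$ and $(\mathtt{in},v,\triangleleft)$. We do the same for the output. All letters that do not start a cell have weight $s_1$, and we put $\pr(\triangleleft)=1$.

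It is a regular condition that a word consists of the rounds of a run, listed \emph{from last to first}. In addition, for each $v$ and each round that is followed by another, we require:
\begin{itemize}
\item[(1)] if $i$ has the letter $(\mathtt{in},v,c)$, where $c$ may be a delimiter, then $i^+$ is in the following round and has the letter $(\mathtt{out},v,c)$;
\item[(2)] if $i<i'$ are successive positions of the round with letters $(\mathtt{in},v,\cdot)$, and $i'$ has the letter $(\mathtt{in},v,c')$, then $\tau_{i'}(d_i)=(<,s)$ for some $s$ with $\lev(s)\le\pr(c')$.
\end{itemize}
Both are expressed by freezing at $i$ and advancing with $\U$.

Given (1), condition (2) says that $i^+<i'^+$ and that all cells which start between these two positions have priority at most $\pr(c')$. So $i\mapsto i^+$ witnesses that the input at $v$ is $\preceq$ the output at $v$ in the following round, which describes the preceding application. Conversely, given a lossy run, fix embeddings that witness $\preceq$. Let each input position outside the last round share its datum with its image, and make all other data distinct. Then (1) and (2) hold.
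\end{proof}

\subsubsection*{Codes}

Let $\Pi$ contain digits $0,\dots,m$ and a counting symbol, all of priority $1$. Let it also contain symbols $\#_j$ ($1\le j\le k$) and $\$_j$ ($2\le j\le k$) of priority $j$. We let $\$_1$ denote the empty word. Natural numbers are represented in unary by the counting symbol, so that $\preceq$ on them is $\le$.

A \emph{$0$-code} is a digit. For $j\ge1$, a \emph{$j$-code} is a possibly empty sequence of \emph{items}, each of which is the \emph{tally} $\#_j$ or a word $x\$_j$ with $x$ a $(j-1)$-code. The $j$-codes form a regular language, and their division into items is unique.

On $0$-codes, let $\sle$ be equality. On $j$-codes, let $w\sle w'$ mean that some increasing injection from the items of $w$ to the items of $w'$ maps tallies to tallies, and each $x\$_j$ to some $x'\$_j$ with $x\sle x'$.

Each code has one of three \emph{kinds}. The digit $0$ is \emph{zero}, and a digit $i>0$ is a \emph{successor} with $i^-=i-1$. For $j\ge1$, a $j$-code without $\#_j$ is zero, and $w=\#_jv$ is a successor with $w^-=v$. Every other $j$-code is a \emph{limit}. It is uniquely of the form $w=u\,x\$_j\,\#_j\,v$ with $u$ a zero $j$-code, and we put
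\begin{equation}\label{eq:exp}
w[n]=u\;y\;x\$_j\;v,\qquad
y=\begin{cases}
\#_j^{\,n+1}&\text{if $x$ is zero,}\\
(x^-\$_j)^{n+1}\,\#_j&\text{if $x$ is a successor,}\\
x[n]\$_j\,\#_j&\text{if $x$ is a limit.}
\end{cases}
\end{equation}
For a successor $w$, we also write $w[n]$ for $w^-$. By induction, $w[n]\sle w[n']$ whenever $n\le n'$.

The \emph{value} of a digit $i$ is $\pi(i)=i$. For a $j$-code $u$, let $\beta(u)$ be the ordinal sum, from left to right, of $\omega^{\pi(x)}$ over its items $x\$_j$. If $u_1,\dots,u_r$ are the prefixes of a $j$-code $w$ that precede its tallies, in increasing order of length, let
\[
\pi(w)=\omega^{\beta(u_r)}+\dots+\omega^{\beta(u_1)}.
\]
The exponents are nonincreasing. Thus each level of nesting contributes two exponentiations.

\begin{lemma}\label{l:codes}
Let $w$ and $w'$ be $j$-codes.
\begin{itemize}
\item[(a)] The ordinal $\pi(w)$ is of the same kind as $w$. For a successor, $\pi(w)=\pi(w^-)+1$. For a limit, $\pi(w)[n]\le\pi(w[n])<\pi(w)$.
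\item[(b)] Suppose $w\sle w'$ and $n\le n'$. If $w'$ is zero, so is $w$. Otherwise, either $w\sle w'[n']$, or $w$ is of the same kind as $w'$ and $w[n]\sle w'[n']$.
\item[(c)] If $j\ge1$ and $w\preceq z$ for a prefix $z$ of $w'$, then $w\sle w'$.
\end{itemize}
\end{lemma}

\begin{proof}
Each part is by induction on $j$. Parts (a) and (b) are trivial for $j=0$.

(a) Only limits need attention. In the notation of \eqref{eq:exp}, we have $\pi(w)=\rho+\omega^{\beta(u)+\omega^{\pi(x)}}$, where $\rho$ is contributed by the tallies of $v$. This is a limit ordinal. If $x$ is zero, then
\[
\pi(w[n])=\rho+\omega^{\beta(u)}\cdot(n+1)=\pi(w)[n].
\]
Otherwise, by induction, $(\omega^{\pi(x)})[n]\le\beta(y)<\omega^{\pi(x)}$. Hence $\beta(y)+\omega^{\pi(x)}=\omega^{\pi(x)}$, so the tallies of $v$ still contribute $\rho$, and
\[
\pi(w[n])=\rho+\omega^{\beta(u)+\beta(y)}<\pi(w).
\]
The normal form of $\beta(u)+\omega^{\pi(x)}$ is $\gamma+\omega^{\pi(x)}$ for some $\gamma\le\beta(u)$. Therefore
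\[
\pi(w)[n]=\rho+\omega^{\gamma+(\omega^{\pi(x)})[n]}\le\pi(w[n]).
\]

(b) Fix an injection that witnesses $w\sle w'$. The zero case is clear. Let $w'$ be a successor. If its first item is outside the image, then $w\sle w'^-$. Otherwise $w$ also starts with a tally, and $w^-\sle w'^-$.

Let $w'=u'\,x'\$_j\,\#_j\,v'$ be a limit, with $w'[n']=u'\,y'\,x'\$_j\,v'$. If one of the two displayed items of $w'$ is outside the image, then $w\sle u'\#_jv'$ or $w\sle u'x'\$_jv'$. As $y'$ contains a tally, $w\sle w'[n']$. Otherwise $w=u\,x\$_j\,\#_j\,v$ with $u\sle u'$, $x\sle x'$ and $v\sle v'$. Then $u$ is zero, so $w$ is a limit with this decomposition. By induction, there are two possibilities.
\begin{itemize}
\item The codes $x$ and $x'$ are both zero, or they are of the same kind and $x[n]\sle x'[n']$. Then $y\sle y'$, so $w[n]\sle w'[n']$.
\item The code $x'$ is not zero and $x\sle x'[n']$. Since $y'$ ends with $x'[n']\$_j\#_j$, we have $w\sle u'y'v'\sle w'[n']$.
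\end{itemize}

(c) For $j=1$, the relation $\sle$ is the subword order. Let $j\ge2$. Each item ends with its only symbol of priority $j$. So the last symbol of the $t$th item of $w$ is mapped to the last symbol of an item of $w'$, say the $r_t$th, where $0=r_0<r_1<\cdots$. If the $t$th item is a single symbol, match it with item $r_t$. That is legitimate because the empty $(j-1)$-code is $\sle$ every $(j-1)$-code. Otherwise the item is $x\$_j$ with $x$ nonempty. The symbols of $x$, and those skipped before them, have priorities below $j$. Hence item $r_{t-1}+1$ of $w'$ is of the form $x'\$_j$, where $x$ is $\preceq$ a prefix of $x'$. By induction $x\sle x'$, and we match these two items. The $t$th match lies in $(r_{t-1},r_t]$, so the matching is increasing.
\end{proof}

For $k$-codes, define
\[
\Phi(w,n)=\begin{cases}
n&\text{if $w$ is zero,}\\
\Phi(w^-,n+1)&\text{if $w$ is a successor,}\\
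\Phi(w[n],n)&\text{if $w$ is a limit.}
\end{cases}
\]
The recursion is well founded by Lemma~\ref{l:codes}(a). We do not require $\Phi(w,n)$ to be determined by $\pi(w)$ and $n$, and so the machine below never has to normalise a code. The following two properties suffice.

\begin{lemma}\label{l:phi}
\leavevmode
\begin{itemize}
\item[(a)] If $w\sle w'$ and $n\le n'$, then $\Phi(w,n)\le\Phi(w',n')$.
\item[(b)] If $\alpha\le\pi(w)$ and $N\alpha\le n$, then $\Phi(w,n)\ge H^\alpha(n)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is by induction on $\pi(w')$, using Lemma~\ref{l:codes}(b). If $w'$ is zero, the two sides are $n$ and $n'$. Otherwise unfold the right-hand side once, and in the second alternative of that lemma unfold the left-hand side as well. The induction hypothesis then applies.

For (b), by Theorem~\ref{th:len}(a) it suffices to show that $\Phi(w,n)\ge n+L$ whenever $\pi(w)>\beta_0>\dots>\beta_{L-1}$ and $N\beta_i\le n+i$ for all $i$. We use induction on $\pi(w)$. The case $L=0$ is clear, so let $L>0$. If $w$ is a limit, then $\beta_0<\pi(w)[n]\le\pi(w[n])$ by Theorem~\ref{th:len}(b) and Lemma~\ref{l:codes}(a), and we apply the hypothesis to $(w[n],n)$ with the same sequence. If $w$ is a successor, then $\beta_0\le\pi(w^-)$, and we apply it to $(w^-,n+1)$ with $\beta_1,\dots,\beta_{L-1}$.
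\end{proof}

\begin{lemma}\label{l:weak}
From $k$, $m$, a $k$-code $w_0$ and a number $n_0$, one can compute in elementary time a word machine $\mathcal G$ whose runs end by outputting a number in one variable and emptying the others, such that:
\begin{itemize}
\item some exact run outputs $\Phi(w_0,n_0)$;
\item every lossy run outputs at most $\Phi(w_0,n_0)$;
\item every gainy run outputs at least $\Phi(w_0,n_0)$.
\end{itemize}
\end{lemma}

\begin{proof}
The machine has main variables $\mathtt w$ and $\mathtt n$, which it first sets to $w_0$ and $n_0$. All instructions restrict the numerical variables to unary numbers. The machine then repeatedly performs one of the following \emph{inspections}, each of which is a single instruction that verifies that $\mathtt w$ holds a $k$-code $w$ of a certain shape. Let $n$ be the number in $\mathtt n$.

If $w$ is zero, the inspection outputs $n$ and the run ends. If $w$ is a successor, the inspection replaces $(w,n)$ by $(w^-,n+1)$.

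If $w$ is a limit, then for some $j\ge1$ we can write $w=x_k$ and
\[
x_i=u_i\,x_{i-1}\$_i\,\#_i\,v_i\qquad(j\le i\le k),
\]
where $u_i$ is a zero $i$-code, $v_i$ is an $i$-code, and $x_{j-1}$ is zero or a successor. Unfolding \eqref{eq:exp} gives
\[
w[n]=u_k\cdots u_j\;q^{n+1}\;q'\;x_{j-1}\$_jv_j\;\prod_{i=j+1}^k\big(\$_i\#_i\,x_{i-1}\$_i\,v_i\big),
\]
where $(q,q')$ is $(\#_j,\varepsilon)$ if $x_{j-1}$ is zero, and $(x_{j-1}^-\$_j,\#_j)$ otherwise. There is one inspection for each $j$ and each kind of $x_{j-1}$, and for each digit $x_0$ if $j=1$. For each of them we have $w[n]=p_0\,q^{n+1}p_1\cdots p_r$ with $r=O(k)$, where $q$ and every $p_i$ is a constant or a factor of $w$ delimited by the above decomposition. The inspection puts $p_0$ in $\mathtt w$, and puts $q,p_1,\dots,p_r$ and a copy of $n$ in auxiliary variables. Further instructions append $q$ to $\mathtt w$ once, and then once for each decrement of the copy until the copy is zero. Finally they append $p_1,\dots,p_r$.

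The exact runs follow the recursion for $\Phi$. In a lossy run, let $(w,n)$ and $(w',n')$ be the inputs of two consecutive inspections. If $w$ is a successor, then $w'\preceq w^-$ and $n'\le n+1$. If $w$ is a limit, the copy is decremented some number $t\le n$ of times. Since $\preceq$ is transitive and compatible with concatenation, $w'\preceq w[t]$ and $n'\le n$. Also $w[t]\sle w[n]$. In both cases, Lemmas~\ref{l:codes}(c) and~\ref{l:phi}(a) give $\Phi(w',n')\le\Phi(w,n)$. For the same reason, $\Phi$ at the first inspection is at most $\Phi(w_0,n_0)$. At the last inspection it equals the output.

In a gainy run, we have instead $w^-\preceq w'$ and $n'\ge n+1$ in the successor case. In the limit case we have $t\ge n$, $w[t]\preceq w'$ and $n'\ge n$. So all the inequalities for $\Phi$ are reversed.
\end{proof}

\begin{theorem}\label{th:lower}
If $S$ is a chain of height $k$, satisfiability of $\LTLS$ over finite data words is $\FF_{\Omega_{2k}}$-hard. If the chain is part of the input, it is $\FF_{\varepsilon_0}$-hard.
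\end{theorem}

\begin{proof}
An instance of a problem in $\FF_{\Omega_{2k}}$ reduces to a number $n$ and a deterministic counter machine $\mathcal M$, started with zero counters, whose counters always sum to at most $F_{\Omega_{2k}}(n)$. The question is whether $\mathcal M$ accepts.

Let $m=n_0=n+1$ and $w_0=m\,\$_1\#_1\cdots\$_k\#_k$. Then $\pi(w_0)$ is a tower of $2k$ omegas topped by $n+1$, which is $\Omega_{2k+1}[n]$. By Lemma~\ref{l:phi}(b),
\[
\Phi(w_0,n_0)\ge H^{\Omega_{2k+1}[n]}(n+1)\ge H^{\Omega_{2k+1}}(n)=F_{\Omega_{2k}}(n).
\]

Consider the following word machine. It runs $\mathcal G$ of Lemma~\ref{l:weak}, and uses the output as a budget. It then simulates $\mathcal M$, moving one unit from the budget to a counter for each increment, and one unit back for each decrement. If $\mathcal M$ accepts, it returns all the counters to the budget and runs the reverse of $\mathcal G$.

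If $\mathcal M$ accepts, this machine has an exact run. Conversely, take a lossy run. By Lemma~\ref{l:weak}, the budget is at most $\Phi(w_0,n_0)$ when the simulation starts. It is at least $\Phi(w_0,n_0)$ when the reverse of $\mathcal G$ starts, because that part of the run, read backwards, is a gainy run of $\mathcal G$. In between, the instructions preserve the sum of the budget and the counters, and any loss from them decreases it. So no such loss occurs, the simulation is faithful, and $\mathcal M$ accepts. Lemma~\ref{l:mach} completes the reduction.

For $\FF_{\varepsilon_0}$, the bound on the counters is $F_{\varepsilon_0}(n)=H^{\Omega_{n+2}}(n)$. Take $k=n+1$ and $S=S_k$. Then $\Omega_{n+2}\le\pi(w_0)$, so the budget suffices by Lemma~\ref{l:phi}(b). All the constructions are elementary in $k$.
\end{proof}

\section{Conclusion}\label{s:concl}

Theorems~\ref{th:trans}, \ref{th:upper}, \ref{th:undec} and~\ref{th:lower}, together with the $\Pi^0_1$-hardness from \cite{DL09}, prove Theorem~\ref{th:main}. Figure~\ref{f:table} shows the resulting classification. Its first row is from \cite{DL09,FFSS11}.

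\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{r|c|c|}
comparisons of next occurrences & finite data words & infinite data words\\ \hline
none & $\FF_\omega$-complete & $\Pi^0_1$-complete\\ \hline
$S$ simple (e.g.\ trivial, or a group) & $\FF_{\omega^\omega}$-complete & $\Pi^0_1$-complete\\ \hline
$S$ a chain of height $k$ & $\FF_{\Omega_{2k}}$-complete & $\Pi^0_1$-complete\\ \hline
$S$ not a chain & $\Sigma^0_1$-complete & $\Sigma^1_1$-complete\\ \hline
\end{tabular}
\caption{Satisfiability of $\LTLS$ and nonemptiness of $\ARA[S]$}
\label{f:table}
\end{figure}

Example~\ref{ex:sg} makes the boundary concrete. Over finite data words, decidability survives asking which of two data returns first, what their distance is modulo a constant, and what the highest priority of a letter from the first to the second is, all in one sentence. It does not survive asking whether they return at adjacent positions, or asking about two independent kinds of fence.

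\end{document}
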